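# A short proof of the oracle inequalities for covariance estimation with missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Lounici's oracle inequalities for the nuclear norm penalized estimator of a covariance matrix from incomplete observations. The deterministic part is a count of positive eigenvalues and needs no subdifferential calculus. It gives the rank term with constant $1$. This constant is optimal, so the smaller one in the original statement has to be corrected. The stochastic part is one moment estimate, with no truncation and no separate treatment of the diagonal, and it saves a logarithmic factor in the required sample size. We also derive the minimax lower bound by testing one entry at a time.

## 1. Introduction

Consider independent copies $X_1,\dots,X_n$ of a centered random vector $X\in\mathbb R^p$ with covariance matrix $\Sigma=\mathbb E\,X\otimes X\neq0$. Each coordinate is recorded with a known probability $\delta\in(0,1]$. The data are thus
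$$
Y_i^{(j)}=\delta_{i,j}X_i^{(j)},\qquad 1\le i\le n,\quad 1\le j\le p,
$$
where the masks $\delta_{i,j}$ are i.i.d. Bernoulli$(\delta)$ variables, independent of the $X_i$. Put
$$
Z_i=Y_i\otimes Y_i-(1-\delta)\operatorname{diag}(Y_i\otimes Y_i),\qquad 
\tilde\Sigma_n=\frac1{\delta^2n}\sum_{i=1}^nZ_i. \tag{1.1}
$$
Entry by entry, $\mathbb EZ_i=\delta^2\Sigma$, so $\tilde\Sigma_n$ is unbiased. Lounici [9] introduced the estimator
$$
\hat\Sigma^\lambda=\operatorname*{argmin}_{S\in\mathcal S_p}\ \|\tilde\Sigma_n-S\|_2^2+\lambda\|S\|_1, \tag{1.2}
$$
where $\mathcal S_p$ is the cone of symmetric positive semidefinite matrices. His main result [9, Theorem 1] bounds its error in the Frobenius and spectral norms whenever $\lambda\ge2\|\tilde\Sigma_n-\Sigma\|_\infty$. A deviation bound [9, Proposition 3] turns this into rates for a data-driven $\lambda$ [9, Corollary 1], which are complemented by a minimax lower bound [9, Theorem 2]. We reprove the main result together with these companions.

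The proof of the oracle inequality in [9] follows Koltchinskii, Lounici and Tsybakov [8]. It uses the description of the subdifferential of the nuclear norm, the monotonicity of subdifferentials, a specially chosen subgradient, and a decomposition of the error along the support of the oracle $S$. We use positivity instead. The estimator is the positive part of $\Sigma-D$ for a matrix $0\preceq D\preceq\lambda I$. Hence only the positive eigenvalues of $S-\hat\Sigma^\lambda$ can increase the error. Each contributes at most $\lambda^2$, and there are at most $\operatorname{rank}(S)$ of them. The thresholding formula for $\hat\Sigma^\lambda$ is already in [9], where it serves for the spectral bound. The eigenvalue count is classical, and Coles, Cerezo and Cincio [6, Lemma 1] use it to compare distances between quantum states.

The deviation bound is the longer part of [9]. There the diagonal and off-diagonal parts are treated separately, a matrix variance is computed entrywise, and the observations are truncated so that the bounded matrix Bernstein inequality applies. Klochkov and Zhivotovskiy [7, Theorem 4.2] remove the ambient dimension and improve the dependence on the confidence level, which we do not attempt. They rely on a Bernstein inequality for unbounded matrices, proved by truncation and the Hoffmann-Jørgensen inequality. Pavez and Ortega [11] obtain mean square bounds for more general masks from a matrix moment inequality. All three bounds carry a factor $\log n$ in the second order term. Abdalla [1] attains the rate without logarithms, but for a different estimator that is not known to be efficiently computable.

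Here we bound all the moments of a summand at once. The dependence on $\delta$ comes from the identity (5.4) and Jensen's inequality. Apart from elementary inequalities, the only result that we quote for the upper bounds is the Golden–Thompson inequality.

Section 2 fixes the notation and the tools. The upper bounds are stated in Section 3 and the lower bound in Section 4. Proofs are collected in Section 5.

## 2. Tools and definitions

We write $|x|_2$ for the Euclidean norm of a vector. The nuclear, Frobenius and spectral norms of a matrix are $\|A\|_1$, $\|A\|_2$ and $\|A\|_\infty$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The relation $A\preceq B$ means $B-A\in\mathcal S_p$. The effective rank of $\Sigma$ is
$$
\mathbf r(\Sigma)=\operatorname{tr}(\Sigma)/\|\Sigma\|_\infty\in[1,\operatorname{rank}(\Sigma)].
$$

Every symmetric matrix decomposes as $A=A_+-A_-$ with $A_\pm\in\mathcal S_p$ and $A_+A_-=0$. For $B,B'\in\mathcal S_p$ we have $\|B\|_1=\operatorname{tr}(B)$, $\langle B,B'\rangle\ge0$ and
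$$
\|B-B'\|_\infty\le\max\{\|B\|_\infty,\|B'\|_\infty\}, \tag{2.1}
$$
the last because $-B'\preceq B-B'\preceq B$.

For a real random variable $V$, let $\|V\|_{\psi_2}=\inf\{v>0:\mathbb E\exp(V^2/v^2)\le2\}$. Expanding the exponential gives
$$
\mathbb EV^2\le\|V\|_{\psi_2}^2,\qquad \mathbb EV^{2k}\le2\,k!\,\|V\|_{\psi_2}^{2k},\quad k\ge1. \tag{2.2}
$$

The Golden–Thompson inequality [4, Section IX.3] states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. By the method of Ahlswede and Winter [2], it yields Bernstein's inequality under a moment condition (compare [12, Theorem 6.2]). The few lines of proof are included in Section 5.2.

**Proposition 1.** *Let $W,W_1,\dots,W_n$ be i.i.d. centered symmetric $d\times d$ matrices with finite moments of all orders. Suppose that, for some $a,b>0$,*
$$
\|\mathbb EW^k\|_\infty\le2\,k!\,a\,b^k\qquad\text{for all }k\ge2.
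$$
*Then for every $s>0$, with probability at least $1-2de^{-s}$,*
$$
\Big\|\frac1n\sum_{i=1}^nW_i\Big\|_\infty\le4b\sqrt{\frac{as}n}+\frac{2bs}n .
$$

## 3. Oracle inequalities

The main theorem is deterministic, so $\lambda$ may depend on the data.

**Theorem 1.** *Let $n,p\ge1$. Whenever $\lambda\ge2\|\tilde\Sigma_n-\Sigma\|_\infty$, the estimator (1.2) satisfies*
$$
\|\hat\Sigma^\lambda-\Sigma\|_2^2\le\inf_{S\in\mathcal S_p}\Big\{\|S-\Sigma\|_2^2+\min\big\{2\lambda\|S\|_1,\ \lambda^2\operatorname{rank}(S)\big\}\Big\} \tag{3.1}
$$
*and*
$$
\|\hat\Sigma^\lambda-\Sigma\|_\infty\le\lambda. \tag{3.2}
$$
*For no choice of $n,p,\delta$ can the coefficient $1$ of $\lambda^2\operatorname{rank}(S)$ be lowered, even for Gaussian $X$.*

In [9, Theorem 1] this coefficient is printed as $(1+\sqrt2)^2/8\approx0.73$, which the last assertion rules out. A factor $2$ is lost after display (5.3) of that paper. Once it is restored, the argument there gives $(1+\sqrt2)^2/4\approx1.46$. Theorem 1 is therefore the original statement with the best constant for which it is true.

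To choose $\lambda$, we work under the same condition as [9].

**Assumption 1** (Sub-gaussian observations). *For some constant $c_1>0$ and all $u\in\mathbb R^p$,*
$$
c_1\|\langle X,u\rangle\|_{\psi_2}^2\le\mathbb E\langle X,u\rangle^2 .
$$

By (2.2), necessarily $c_1\le1$.

**Proposition 2.** *Suppose that Assumption 1 holds. Let $t>0$, $s=t+\log(4p)$ and $s'=t+\log4$. With probability at least $1-e^{-t}$, we have both*
$$
\|\tilde\Sigma_n-\Sigma\|_\infty\le\frac{\|\Sigma\|_\infty}{c_1}\left(8\sqrt{\frac{\mathbf r(\Sigma)s}{\delta^2n}}+4\,\frac{\mathbf r(\Sigma)s}{\delta^2n}\right) \tag{3.3}
$$
*and*
$$
|\operatorname{tr}(\tilde\Sigma_n)-\operatorname{tr}(\Sigma)|\le\frac{\operatorname{tr}(\Sigma)}{c_1\delta}\left(8\sqrt{\frac{s'}n}+4\,\frac{s'}n\right). \tag{3.4}
$$

Together, the two results give the rates for the data-driven parameter proposed in [9].

**Corollary 1.** *Suppose that Assumption 1 holds and that*
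$$
n\ge\frac{900}{c_1^2}\,\frac{\mathbf r(\Sigma)\log(2p)}{\delta^2}. \tag{3.5}
$$
*Fix $C\ge60/c_1$ and take*
$$
\lambda=C\sqrt{\frac{\operatorname{tr}(\tilde\Sigma_n)\,\|\tilde\Sigma_n\|_\infty\log(2p)}{\delta^2n}} .
$$
*Then, with probability at least $1-\frac1{2p}$,*
$$
\|\hat\Sigma^\lambda-\Sigma\|_2^2\le\inf_{S\in\mathcal S_p}\left\{\|S-\Sigma\|_2^2+\frac{9C^2}4\|\Sigma\|_\infty^2\frac{\mathbf r(\Sigma)\log(2p)}{\delta^2n}\operatorname{rank}(S)\right\}
$$
*and*
$$
\|\hat\Sigma^\lambda-\Sigma\|_\infty\le\frac{3C}2\|\Sigma\|_\infty\sqrt{\frac{\mathbf r(\Sigma)\log(2p)}{\delta^2n}} .
$$

These statements compare with the original ones as follows.

1. In [9, Proposition 3], the second term of (3.3) has an extra factor $c_1\delta+t+\log n$. So (3.3) implies that bound when $n\ge2$ or $t\ge1$. In the remaining case $n=1$, $t<1$, that bound follows from Markov's inequality, since $\|Z_1\|_\infty\le|Y_1|_2^2$ gives $\mathbb E\|\tilde\Sigma_1-\Sigma\|_\infty\le2\operatorname{tr}(\Sigma)/\delta$.

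2. The trace bound of [9] has $t$ in place of $s'$, which is equivalent for $t\ge1$. Some shift is needed for small $t$. Indeed, if $n=1$, $\delta=1/2$ and $X=\pm e_1$, the left side of (3.4) always equals $1$.

3. Corollary 1 of [9] requires $n\ge c\,\delta^{-2}\mathbf r(\Sigma)\log^2((2p)\vee n)$, with $c$ large enough for the given $c_1$. Condition (3.5) has a single logarithm, and the conclusion is the same.

## 4. Lower bounds

Let $\mathcal P_r$ be the class of centered distributions on $\mathbb R^p$ whose covariance matrix has effective rank at most $r$. The next result gives [9, Theorem 2] with explicit constants.

**Theorem 2.** *Let $1\le r\le p$ and $n\ge r^2/\delta^2$ be integers, and let $\hat\Sigma$ be any estimator based on $Y_1,\dots,Y_n$. There is a distribution in $\mathcal P_r$, with $\operatorname{rank}(\Sigma)=r$ and $\mathbf r(\Sigma)\ge4r/5$, under which the inequalities*
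$$
\|\hat\Sigma-\Sigma\|_2^2>\frac{\|\Sigma\|_\infty^2}{1600}\,\frac{\mathbf r(\Sigma)}{\delta^2n}\operatorname{rank}(\Sigma),
\qquad
\|\hat\Sigma-\Sigma\|_\infty>\frac{\|\Sigma\|_\infty}{40}\sqrt{\frac{\mathbf r(\Sigma)}{\delta^2n}}
$$
*hold together with probability at least $1/6$. For $r\ge2$ this distribution can be taken Gaussian.*

For $r=1$, the two Gaussian hypotheses of [9] differ in a diagonal entry. That entry is observed with probability $\delta$ rather than $\delta^2$, so they do not give the stated rate. In this case we use a non-Gaussian member of $\mathcal P_1$, for which the constant $c_1$ depends on $\delta$.

## 5. Proofs

### 5.1. Proof of Theorem 1

Set $A=\tilde\Sigma_n-\frac\lambda2I$ and $D=\Sigma-A$. The condition on $\lambda$ says exactly that
$$
0\preceq D\preceq\lambda I .
$$
Since $\|S\|_1=\operatorname{tr}(S)$ on $\mathcal S_p$, the criterion in (1.2) equals $\|A-S\|_2^2$ plus a constant. For $S\in\mathcal S_p$,
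$$
\|A-S\|_2^2=\|A_-\|_2^2+\|S-A_+\|_2^2+2\langle A_-,S\rangle\ge\|A-A_+\|_2^2+\|S-A_+\|_2^2 . \tag{5.1}
$$
Hence $\hat\Sigma^\lambda=A_+$ and $\Sigma-\hat\Sigma^\lambda=D-A_-$. As $A=\Sigma-D\succeq-\lambda I$, we have $\|A_-\|_\infty\le\lambda$, and (2.1) gives (3.2).

Now fix $S\in\mathcal S_p$ and put $H=S-\hat\Sigma^\lambda$, so that $H\preceq S$. Substituting $A=\Sigma-D$ in (5.1) and expanding the squares, we get
$$
\|\hat\Sigma^\lambda-\Sigma\|_2^2-\|S-\Sigma\|_2^2\le2\langle D,H\rangle-\|H\|_2^2 . \tag{5.2}
$$
The right side is at most $2\langle D,S\rangle\le2\lambda\|S\|_1$. It also equals
$$
\sum_{j=1}^p(2d_jh_j-h_j^2),
$$
where the $h_j$ are the eigenvalues of $H$ and the $d_j\in[0,\lambda]$ are the diagonal entries of $D$ in a corresponding orthonormal eigenbasis. Each term is at most $d_j^2\le\lambda^2$, and the terms with $h_j\le0$ are nonpositive. Since $S\succeq H$, the quadratic form of $S$ is positive definite on the span of the eigenvectors with $h_j>0$. There are therefore at most $\operatorname{rank}(S)$ of them, and (3.1) follows.

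For the optimality of the constant, take $X\sim N(0,\Sigma)$ with $\Sigma=e_1\otimes e_1$, and $\lambda=1$. Then $\tilde\Sigma_n=\tau\Sigma$, where $\tau=(\delta n)^{-1}\sum_i\delta_{i,1}(X_i^{(1)})^2$. For any $\varepsilon\in(0,1)$, the event $\frac12<\tau<\frac12+\varepsilon$ has positive probability. On this event the condition on $\lambda$ holds and $\hat\Sigma^\lambda=(\tau-\frac12)\Sigma$, so
$$
\|\hat\Sigma^\lambda-\Sigma\|_2^2>(1-\varepsilon)^2\lambda^2\operatorname{rank}(\Sigma).
$$
Taking $S=\Sigma$ shows that no coefficient below $1$ is admissible in (3.1). $\square$

### 5.2. Proof of Proposition 1

For $|\theta|\le1/(2b)$, the exponential series gives
$$
\|\mathbb Ee^{\theta W}\|_\infty\le1+2a\sum_{k\ge2}(b|\theta|)^k\le\exp(4ab^2\theta^2).
$$
Termwise integration is allowed because $e^{|\theta|\|W\|_\infty}\le2\operatorname{tr}\cosh(\theta W)$, which is integrable by the bound on the even moments.

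Let $T_i=W_1+\dots+W_i$ and $T_0=0$. By the Golden–Thompson inequality and independence,
$$
\mathbb E\operatorname{tr}e^{\theta T_i}\le\|\mathbb Ee^{\theta W}\|_\infty\,\mathbb E\operatorname{tr}e^{\theta T_{i-1}} .
$$
Iterating this for $\theta$ and $-\theta$ yields $\mathbb Ee^{\theta\|T_n\|_\infty}\le2d\exp(4nab^2\theta^2)$ for $0<\theta\le1/(2b)$. By Markov's inequality,
$$
\frac{\|T_n\|_\infty}n\le4ab^2\theta+\frac s{n\theta}
$$
with probability at least $1-2de^{-s}$. Choose $1/\theta=2b\big(1+\sqrt{an/s}\big)$. $\square$

### 5.3. Proof of Proposition 2

By (2.2) and Assumption 1, the bound
$$
(\mathbb EV^k)^{1/k}\le(2\,k!)^{1/k}\,\frac{\mathbb EV}{c_1},\qquad k\ge1, \tag{5.3}
$$
holds for every $V=\langle X,v\rangle^2$. It holds for nonnegative constants as well, since $c_1\le1$. By Minkowski's inequality it extends to finite sums of variables of these two types.

Let $X,Y,Z$ and $\delta_1,\dots,\delta_p$ refer to a single observation in (1.1), and set $W=Z-\delta^2\Sigma$. Then $\delta^2(\tilde\Sigma_n-\Sigma)$ is the average of $n$ independent copies of $W$. Write $\mathbb E_\delta$ for the expectation over all the masks and $\mathbb E_{\delta_j}$ for the expectation over $\delta_j$ alone.

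Fix a unit vector $u$ and define
$$
q=\delta^{-1}\mathbb E_\delta\langle Y,u\rangle^2=\delta\langle X,u\rangle^2+(1-\delta)\sum_{j=1}^p\big(X^{(j)}u^{(j)}\big)^2,
$$
$$
Q=q+\|\Sigma\|_\infty,\qquad R=|X|_2^2+\operatorname{tr}(\Sigma).
$$
Both $Q$ and $R$ depend on $X$ only and satisfy (5.3), with $\mathbb EQ\le2\|\Sigma\|_\infty$ and $\mathbb ER=2\operatorname{tr}(\Sigma)$. By (2.1) we have $\|Z\|_\infty\le|Y|_2^2$, so $\|W\|_\infty\le R$.

The diagonal correction in (1.1) has the effect of replacing one mask by its mean:
$$
(Zu)^{(j)}=\delta_jX^{(j)}\Big(\delta X^{(j)}u^{(j)}+\sum_{l\ne j}\delta_lX^{(l)}u^{(l)}\Big)=\delta_jX^{(j)}\,\mathbb E_{\delta_j}\langle Y,u\rangle . \tag{5.4}
$$
The last factor does not involve $\delta_j$. Jensen's inequality therefore gives
$$
\mathbb E_\delta|Zu|_2^2\le\delta|X|_2^2\,\mathbb E_\delta\langle Y,u\rangle^2=\delta^2|X|_2^2\,q .
$$
This takes the place of the variance computation in [9, Lemma 3]. By the triangle and Cauchy–Schwarz inequalities,
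$$
\big(\mathbb E_\delta|Wu|_2^2\big)^{1/2}\le\delta\Big(|X|_2\sqrt q+\sqrt{\operatorname{tr}(\Sigma)\|\Sigma\|_\infty}\Big)\le\delta\sqrt{RQ}.
$$

For $k\ge2$ we have $|u^\top W^ku|\le R^{k-2}|Wu|_2^2$. Integrate over the masks first, then apply Hölder's inequality and (5.3). With $b=2\operatorname{tr}(\Sigma)/c_1$, this gives
$$
|u^\top(\mathbb EW^k)u|\le\delta^2\,\mathbb E(R^{k-1}Q)\le\delta^2(\mathbb ER^k)^{\frac{k-1}k}(\mathbb EQ^k)^{\frac1k}\le2\,k!\,\frac{\delta^2}{\mathbf r(\Sigma)}\,b^k .
$$
Since $u$ is arbitrary, Proposition 1 applies with $a=\delta^2/\mathbf r(\Sigma)$. After division by $\delta^2$, it shows that (3.3) fails with probability at most $2pe^{-s}=e^{-t}/2$.

Finally, $\operatorname{tr}(W)=\delta|Y|_2^2-\delta^2\operatorname{tr}(\Sigma)$. Thus $|\operatorname{tr}(W)|\le\delta R$, and $\mathbb E|\operatorname{tr}(W)|^k\le2\,k!\,(\delta b)^k$ by (5.3). Apply Proposition 1 with $d=a=1$ and with $\delta b$ in place of $b$. It shows that (3.4) fails with probability at most $2e^{-s'}=e^{-t}/2$. $\square$

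### 5.4. Proof of Corollary 1

Put $\rho=\sqrt{\mathbf r(\Sigma)\log(2p)/(\delta^2n)}$, so that (3.5) reads $\rho\le c_1/30$. Take $t=\log(2p)$ in Proposition 2. Then $s'\le s\le3\log(2p)$. Hence, with probability at least $1-\frac1{2p}$,
$$
\max\left\{\frac{\|\tilde\Sigma_n-\Sigma\|_\infty}{\|\Sigma\|_\infty},\ \frac{|\operatorname{tr}(\tilde\Sigma_n)-\operatorname{tr}(\Sigma)|}{\operatorname{tr}(\Sigma)}\right\}\le\frac{8\sqrt3\,\rho+12\rho^2}{c_1}\le\frac{15\rho}{c_1}\le\frac12 .
$$
On this event, $\|\tilde\Sigma_n\|_\infty$ and $\operatorname{tr}(\tilde\Sigma_n)$ lie between $\frac12$ and $\frac32$ times their population values. Since $C\ge60/c_1$, we obtain
$$
2\|\tilde\Sigma_n-\Sigma\|_\infty\le\frac C2\,\rho\|\Sigma\|_\infty\le\lambda\le\frac{3C}2\,\rho\|\Sigma\|_\infty .
$$
Both conclusions now follow from Theorem 1. $\square$

### 5.5. Proof of Theorem 2

For $r\ge2$ we keep the family of matrices used in [9], but replace the packing argument by Assouad's method [3]. That method was applied to covariance estimation with complete data in [5].

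Let $\mathcal I=\{(k,l):1\le k<l\le r\}$ if $r\ge2$, and $\mathcal I=\{(1,1)\}$ if $r=1$. Then $m=|\mathcal I|\ge r^2/4$. Set $\gamma=1/(4\delta\sqrt n)$, so that $\gamma r\le1/4$. For $\omega\in\{0,1\}^{\mathcal I}$, let $\Sigma_\omega=I_r+\gamma\Omega$, where $\Omega_{kl}=\Omega_{lk}=\omega_{kl}$ for $(k,l)\in\mathcal I$ and the other entries of $\Omega$ vanish. The spectrum of $\Sigma_\omega$ lies in $[3/4,5/4]$, and its trace is $r$ when $r\ge2$. So $\Sigma_\omega$ has rank $r$ and effective rank in $[4r/5,r]$.

Let $G\sim N(0,\Sigma_\omega)$. Take $X=G$ if $r\ge2$. If $r=1$, take $X=\delta^{-1/2}\eta G$ with an independent Bernoulli$(\delta)$ variable $\eta$. In both cases $X$ has covariance $\Sigma_\omega$, and we pad it with zeros to obtain a vector in $\mathbb R^p$.

Let $J\subset\{1,\dots,r\}$ be the set of coordinates of $G$ that are not erased by a mask or by $\eta$. Then $Y$ is a function of $(J,G_J)$. The set $J$ is independent of $G$, its law does not depend on $\omega$, and
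$$
\mathbb P(k,l\in J)=\delta^2\qquad\text{for all }(k,l)\in\mathcal I .
$$
Denote by $\mathbb P_\omega$ the law of $n$ independent copies of $(J,G_J)$.

Suppose that $\omega$ and $\omega'$ differ only at $(k,l)$. Given $J$, the two laws of $G_J$ coincide unless $k,l\in J$. In that case their covariance matrices $B,B'$ satisfy $B'\succeq\frac34I$ and $\|B-B'\|_2^2\le2\gamma^2$. The eigenvalues $\mu_j$ of $(B')^{-1/2}(B-B')(B')^{-1/2}$ then satisfy $\sum_j\mu_j^2\le4\gamma^2\le1/4$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the Kullback–Leibler divergence obeys
$$
K\big(N(0,B),N(0,B')\big)=\frac12\sum_j\big(\mu_j-\log(1+\mu_j)\big)\le2\gamma^2 .
$$
Averaging over $J$ and summing over the sample gives $K(\mathbb P_\omega,\mathbb P_{\omega'})\le2n\delta^2\gamma^2=1/8$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{K/2}$, the total variation distance is at most $1/4$. The two error probabilities of any test between $\omega$ and $\omega'$ thus sum to at least $3/4$.

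Define $\hat\omega_{kl}$ by rounding $\hat\Sigma_{kl}$ to the nearer of the two possible values of $(\Sigma_\omega)_{kl}$. Let $L$ be the number of indices at which $\hat\omega_{kl}\ne\omega_{kl}$. By the testing bound, the average of $\mathbb E_\omega L$ over $\omega$ is at least $3m/8$. Fix $\omega$ with $\mathbb E_\omega L\ge3m/8$. Since $L\le m$, it follows that $\mathbb P_\omega(L>m/4)\ge1/6$.

Let $M$ be the upper left $r\times r$ block of $\hat\Sigma-\Sigma$. Each wrong index contributes at least $\gamma^2/4$ to $\|M\|_2^2$. On the event $L>m/4$ we therefore have
$$
\min\big\{\|\hat\Sigma-\Sigma\|_2^2,\ r\|\hat\Sigma-\Sigma\|_\infty^2\big\}\ge\|M\|_2^2>\frac{m\gamma^2}{16}\ge\frac{r^2}{1024\,\delta^2n}.
$$
As $\|\Sigma\|_\infty\le5/4$ and $\mathbf r(\Sigma)\le\operatorname{rank}(\Sigma)=r$, both inequalities follow. $\square$
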